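# An Approximate Prékopa Theorem and an Efficient Approximation Scheme for Chance-Constrained Optimization with Independent Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint linear chance constraints with additive log-concave uncertainty are convex, by Prékopa's theorem. We prove that this convexity nearly survives without log-concavity, in every dimension, when the disturbances are independent and each is an arbitrary bounded term plus Gaussian noise. For $d$ disturbances, and up to a fixed relative error $\delta$ in the risk, the feasible set is a union of $O(\log d)$ convex sets, whatever the numbers of variables and constraints. We then give a data-driven algorithm whose output is feasible at risk $\varepsilon$ and, up to an arbitrary tolerance, costs no more than the optimum at risk $(1-\delta)\varepsilon$. Its complexity is a polynomial whose degree does not depend on $\delta$. At each iteration it partitions only the few disturbances that influence the current decision. The analysis rests on a dimension-free approximate log-concavity inequality. Without independence, the Gaussian term, or additivity, the same task is NP-hard.

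## I. Introduction

Chance constraints are the standard way to specify safety in stochastic model predictive control (MPC) and in many planning problems. If the uncertainty enters linear constraints additively and has a log-concave density, the feasible set is convex [2]. Disturbances with several operating regimes are typically not log-concave, and for general distributions the problem is NP-hard [3].

General-purpose methods therefore give up either performance or tractability. The scenario approach [4] and safe convex approximations [5] are efficient, but can be very conservative. Sample approximations [6] are accurate, but lead to integer programs. Cordiano, Jafarian, and De Schutter [1] balance the two goals by partitioning the uncertainty domain into $K$ cells and enforcing the constraints robustly on a selection of them. They also observe numerically that it pays to split only the disturbances that endanger the constraints. Their analysis leaves open whether small conservatism and polynomial complexity can be achieved together.

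Sharper results are known for special structures. Gaussian mixtures admit global optimization methods [7], but the formulations grow with the number of mixture components, which is exponential in the horizon for independent multimodal disturbances. Convexity at small risk has been established for separable constraints and for elliptical and related distributions [8]–[10]. Algorithmically, the closest works are [11], [12]. They give approximation schemes for a *single* linear inequality in independent random variables, by isolating a few dominant variables and applying a central limit theorem to the others. That argument concerns one scalar sum, whereas a joint constraint involves arbitrarily many correlated sums.

To our knowledge, no approximation scheme was known for joint constraints with independent multimodal disturbances when the numbers of variables, constraints, and disturbances all grow. This paper provides one. Its contributions are the following.

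*1) Approximate log-concavity:* We prove that the probability of constraint satisfaction obeys the tangent inequality of a log-concave function, up to an error that is small when no single disturbance is influential (Theorem 1).

*2) Near-convexity at every risk level:* We show that $O(\log d)$ convex sets approximate the feasible set, and that one suffices for small risks (Theorem 2).

*3) An efficient approximation scheme:* We turn adaptive splitting into a cutting-plane method with feasibility and performance guarantees (Theorem 3). The number of cells is independent of all problem sizes.

*4) Limits:* We show that a fixed partition needs exponentially many cells, that the number of convex sets must grow with $d$, and that none of the three structural hypotheses can simply be dropped (Propositions 1 and 2).

Several tools are borrowed. Theorem 1 modifies the stochastic control proof of the Prékopa–Leindler inequality due to Borell [13] and Lehec [14]. That functions with low influences behave as in the Gaussian case is the theme of [15]. We also use Gross's hypercontractivity argument [19] and color-coding [16].

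Section II states the problem. Section III develops the inequality and the partitioning scheme, and Section IV derives the guarantees. Section V covers limits and extensions, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Mathematical notation

We write $[d]=\{1,\dots,d\}$, $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_{[\cdot]}$ for an indicator. Vector inequalities hold entrywise. A vector $z\in\mathbb R^{kd}$ consists of *blocks* $z_1,\dots,z_d\in\mathbb R^k$, and $z_S$ collects the blocks in $S\subseteq[d]$. For a function of $(y,z)$, the gradients in $z$, in block $i$ of $z$, and in $y$ are $\nabla$, $\nabla_i$, and $\nabla_y$.

The standard normal distribution function is $\Phi$. With $W$ a standard Brownian motion, $P_tg(z):=\mathbb E\,g(z+W_t)$.

### B. Problem formulation

For $\varepsilon\in(0,1)$, consider

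$$
\mathrm{CP}_\varepsilon:\quad \min_{x\in\mathcal X}\ \bar J(x)\quad\text{s.t.}\quad \mathbb P(Cx+D\theta+b\le0)\ge1-\varepsilon. \tag{1}
$$

The set $\mathcal X\subset\mathbb R^n$ is compact and convex. The expected cost $\bar J:\mathcal X\to[0,1]$ is a given continuous convex function. There are $m$ rows, and $\theta\in\mathbb R^{kd}$. The feasible set is $\mathcal F_\varepsilon$, and the optimal value is $J^\star_\varepsilon$, equal to $+\infty$ if $\mathcal F_\varepsilon=\emptyset$.

**Assumption 1.** We have $\theta=\xi+\sigma w$, where $\sigma>0$, $w$ is standard normal, $\xi_1,\dots,\xi_d,w$ are independent, and $|\xi_i|\le\rho\sigma$. The numbers $\sigma,\rho$ are known.

The laws of the $\xi_i$ are otherwise arbitrary. They may be discrete, different from each other, and unknown. Throughout, $k$ and $\rho$ are fixed, and $O(\cdot)$ hides constants depending only on them.

After rescaling, we take $\sigma=\sqrt3$ and $|\xi_i|\le R:=\max\{2,\sqrt3\rho\}$. Rows with $D_l=0$ are moved into $\mathcal X$, and the others are normalized so that $|D_l|=1$. Put

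$$
y(x):=-Cx-b,\qquad \pi(y):=\mathbb P(D\theta\le y).
$$

Finally, fix an accuracy $\delta\in(0,1)$ and set

$$
q:=1-\varepsilon,\qquad \eta:=\delta\varepsilon/9 .
$$

Thus $x\in\mathcal X$ lies in $\mathcal F_{(1-\delta)\varepsilon}$ exactly when $\pi(y(x))\ge q+9\eta$.

## III. Adaptive Uncertainty Partitioning

### A. Smoothing and influences

With $\varsigma:=\eta/m$, define

$$
\varphi(y,\theta):=\prod_{l=1}^m\Phi\Big(\frac{y_l-D_l\theta}{\varsigma}\Big),\qquad F(y):=\mathbb E\,\varphi(y,\theta).
$$

Then $F(y)=\mathbb P(D\theta+\varsigma\zeta\le y)$ for an independent standard normal $\zeta$. Each $D_l\theta$ has a density bounded by $1$. A union bound over the rows and differentiation under the expectation give

$$
|F-\pi|\le\eta,\qquad 0\le\partial F/\partial y_l\le1. \tag{2}
$$

Let $z^t:=\xi+W_t$, with $W$ independent of $\xi$, and identify $\theta=z^3$. Define

$$
f_2(y,\cdot):=P_1\varphi(y,\cdot),\qquad f_1(y,\cdot):=P_1f_2(y,\cdot).
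$$

Then $F(y)=\mathbb E f_t(y,z^t)$ for $t=1,2$. Both $f_t$ are smooth and take values in $(0,1)$. They are jointly log-concave in $(y,z)$, because marginals of log-concave functions are log-concave [2].

The *influence* of block $i$ at $y$ is

$$
I_i(y):=\mathbb E\,|\nabla_if_2(y,z^2)|^2 .
$$

We use the constants

$$
\Lambda:=6(4R^2+2)e^{4R^2},\quad p:=1+e^{1/\Lambda}\in(2,\tfrac52),\quad c:=\frac{p-2}{4p},
$$

$$
c_0:=4R^9e^{7R^2},\qquad M:=(1+2\sqrt\Lambda)^2\log(4/\eta).
$$

**Lemma 1.** Let $f=P_1g$, where $g$ is measurable with values in $(0,1)$.

1. We have $|\nabla f|\le f\sqrt{2\log(1/f)}\le1$, and the same holds for $1-f$.
2. If $t\in\{1,2\}$ and $\mathbb Ef(z^t)\ge\eta/2$, then $\mathbb P(f(z^t)<e^{-M})\le\eta/4$ and $\mathbb E\log f(z^t)\ge-M$.
3. For every bounded Lipschitz $\psi\ge0$, we have $\mathbb E[(P_1\psi)(z^1)^p]\le(\mathbb E[\psi(z^2)^2])^{p/2}$.

*Proof.* See Appendix A. ∎

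In particular, $\sum_iI_i(y)\le1$, so few blocks can be influential at any one point.

### B. Approximate log-concavity

For $S\subseteq[d]$, let $F_S(y,a)$ be the value of $F(y)$ when $\xi_S$ is replaced by the constant $a$. By Lemma 1, it is $1$-Lipschitz in $a$. Define the random error term

$$
e_S(y):=f_1(y,z^1)\sum_{i\notin S}|\nabla_i\log f_1(y,z^1)|^3 .
$$

**Theorem 1.** Under Assumption 1, for all $S\subseteq[d]$ and $y,y'\in\mathbb R^m$, almost surely

$$
F_S(y,\xi_S)\log\frac{F_S(y',\xi_S)}{F_S(y,\xi_S)}\le\langle\nabla_yF_S(y,\xi_S),y'-y\rangle+c_0\,\mathbb E[e_S(y)\mid\xi_S]. \tag{3}
$$

*Proof.* Condition on $\xi_S$. We may thus assume that $\xi_S$ is deterministic and write $F$ for $F_S$. Let $f:=f_1(y,\cdot)$.

*Step 1: a diffusion that generates the uncertainty.* For $t\in[0,1]$, let

$$
h_t(z):=\mathbb E\,e^{\langle\xi,z\rangle-t|\xi|^2/2},\qquad G_t:=\nabla\log h_t .
$$

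By independence, block $i$ of $G_t$ depends only on $z_i$. It is the mean of $\xi_i$ under an exponentially tilted law, and it is constant for $i\in S$. Its first two derivatives are the covariance and the third central moment of that law. Their norms are at most $R^2$ and $2R^3$.

The function $h_1$ is the density of $z^1$ relative to the standard normal law, and $h_t=P_{1-t}h_1$. Hence $dX_t=G_t(X_t)dt+dB_t$, $X_0=0$, is a Doob transform of Brownian motion, and $X_1$ has the law of $z^1$. Its transition operator from time $t$ to time $1$ is $Q_tg=P_{1-t}(gh_1)/h_t$. The stochastic flow acts blockwise, with Jacobian of norm at most $e^{R^2}$ by Grönwall's inequality. Therefore

$$
|\nabla_iQ_tf|\le e^{R^2}Q_t|\nabla_if|. \tag{4}
$$

*Step 2: a control representation.* The function $U_t:=\log Q_tf$ satisfies $U_1=\log f$, $U_0(0)=\log F(y)$, and

$$
\partial_tU+\tfrac12\operatorname{tr}\nabla^2U+\langle G,\nabla U\rangle+\tfrac12|\nabla U|^2=0 .
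$$

By (4), Lemma 1, and Jensen's inequality,

$$
|\nabla U_t|^2\le e^{2R^2}\frac{Q_t(2f\log(1/f))}{Q_tf}\le-2e^{2R^2}U_t .
$$

So $\sqrt{-U_t}$ is Lipschitz, and $\nabla U_t$ has linear growth, uniformly in $t$.

Let $u$ be progressively measurable with $\mathbb E\int|u_t|^2dt<\infty$, where time integrals run over $[0,1]$. Let $dX_t=(G_t(X_t)+u_t)dt+dB_t$ with $X_0=0$. Itô's formula gives

$$
\mathbb E\Big[\log f(X_1)-\tfrac12\!\int\!|u_t|^2dt\Big]=\log F(y)-\tfrac12\,\mathbb E\!\int\!|u_t-\nabla U_t(X_t)|^2dt. \tag{5}
$$

The left side is thus at most $\log F(y)$, with equality for the feedback $u_t=\nabla U_t(X_t)$. This feedback admits a strong solution, since it is locally Lipschitz with linear growth.

From now on, $(X,u)$ denotes this optimal pair. It is the Doob transform by $fh_1$, so $X_t$ has density $Q_tf/F(y)$ relative to the uncontrolled law at time $t$. By (4) and Jensen's inequality,

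$$
|\nabla_iU_t|^3\le e^{3R^2}\,\frac{Q_t(f|\nabla_i\log f|^3)}{Q_tf}.
$$

Taking expectations and summing over $i\notin S$ yields

$$
\mathbb E\sum_{i\notin S}|u_{t,i}|^3\le e^{3R^2}\,\frac{\mathbb E\,e_S(y)}{F(y)}. \tag{6}
$$

*Step 3: interpolation.* Let $(X',u')$ be the optimal pair for $y'$, driven by the same $B$, and let $\Delta:=X'-X$. Grönwall's inequality gives

$$
\sup_t|\Delta_t|^2\le e^{2R^2}\int|u'_t-u_t|^2dt. \tag{7}
$$

For $\lambda\in(0,1)$, the process $X+\lambda\Delta$ is generated by the control $u+\lambda(u'-u)+r^\lambda$, where

$$
r^\lambda:=(1-\lambda)G(X)+\lambda G(X')-G(X+\lambda\Delta).
$$

By Step 1 and $R\ge2$, we have $r^\lambda_i=0$ for $i\in S$, and otherwise

$$
|r^\lambda_i|\le\lambda R^3\min\{|\Delta_i|,|\Delta_i|^2\}\le\lambda R^3|\Delta_i|^{4/3}.
$$

Apply (5) at $y_\lambda:=y+\lambda(y'-y)$ to this control. Use the joint concavity of $\log f_1$, the optimality of both pairs, and the identity $2\langle u,u'-u\rangle=|u'|^2-|u|^2-|u'-u|^2$. As $\lambda\downarrow0$, we obtain

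$$
\log F(y_\lambda)\ge(1-\lambda)\log F(y)+\lambda\log F(y')+\lambda\mathcal R-o(\lambda),
$$

$$
\mathcal R:=\mathbb E\int\Big(\tfrac12|u'-u|^2-R^3\sum_{i\notin S}|u_i||\Delta_i|^{4/3}\Big)dt .
$$

For $s,s'\ge0$ and $\nu>0$, we have $s\,s'^{4/3}\le\nu s'^2+s^3/\nu^2$, as one sees by comparing $s$ with $\nu s'^{2/3}$. Take $\nu=e^{-2R^2}/(2R^3)$. By (7), the resulting terms in $|\Delta_i|^2$ are absorbed by $\frac12\int|u'-u|^2dt$. Then (6) gives

$$
\mathcal R\ge-c_0\,\mathbb E\,e_S(y)/F(y).
$$

Subtracting $\log F(y)$, dividing by $\lambda$, and letting $\lambda\downarrow0$ proves (3). ∎

Without its last term, (3) would state that $F_S$ is log-concave in $y$. That term is cubic in the block gradients, while only the sum of their squares needs to be of order one. It is therefore small when the gradient is spread over many blocks.

**Lemma 2.** If $\tau>0$ and $I_i(y)\le2\tau$ for all $i\notin S$, then $\mathbb E\,e_S(y)\le3(2\tau)^c$. Moreover, $\mathbb E\,e_\emptyset(y)\le14(1-F(y))^{1+c}$ for every $y$.

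*Proof.* See Appendix B. ∎

### C. Partitioning scheme

We now construct a hyperplane that separates an unsafe point $y$ from an unknown safe point $y^\star$. The construction needs a small amount of information about $y^\star$, called a *label*, which will later be enumerated.

Let $\varepsilon_0:=(\delta/(504c_0))^{1/c}$. If $\varepsilon\le\varepsilon_0$, no partition is needed. In that case there is a single label, which is said to fit every $y^\star$. We set $\kappa:=\eta/4$ and define the *cut* at $y$ as $v:=\nabla F(y)$.

Suppose now that $\varepsilon>\varepsilon_0$. Set

$$
\kappa:=\frac{e^{-M}\eta^2}{96},\quad \alpha:=\frac\kappa M,\quad \tau:=\frac12\Big(\frac{\kappa}{3c_0}\Big)^{1/c},\quad r:=\frac{5kM}{\alpha\tau},\quad \bar H:=\Big\lceil\frac{4e^{r^2}}{\eta^2}\Big\rceil .
$$

The *head* $H(y^\star)$ is the set of blocks that contain a signed coordinate unit vector $\mathbf e$ with

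$$
\mathbb E f_2(y^\star,z^2+r\mathbf e)<F(y^\star)-\eta/2 .
$$

Thus $y^\star$ tolerates a very large shift of any one coordinate outside its head.

**Lemma 3.** For every $y^\star$, we have $|H(y^\star)|\le\bar H$.

*Proof.* See Appendix C. ∎

Partition $[-R,R]^k$ into congruent cubes of diameter at most $\eta\sqrt\tau/32$. For $|S|\le1/\tau$, products of these cubes partition the domain of $\xi_S$ into cells $\mathcal D^{(j)}$ of diameter at most $\eta/32$, with centers $a^{(j)}$. The number of cells is at most

$$
K:=\big\lceil64R\sqrt{k/\tau}/\eta\big\rceil^{k/\tau}.
$$

**Definition 1.** A *label* consists of a coloring $\chi:[d]\to[\bar H^2]$ and a table $\Gamma$. For each set of at most $1/\tau$ colors, and each product of cubes indexed by those colors, the table stores a multiple of $\eta/32$ in $[0,1]$. The label *fits* $y^\star$ if $\chi$ is injective on $H(y^\star)$ and

$$
|\Gamma(\chi(S),j)-F_S(y^\star,a^{(j)})|\le\eta/32
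$$

for all $S\subseteq H(y^\star)$ with $|S|\le1/\tau$ and all cells $j$. Here the blocks of $S$ are identified with their colors.

Given a label and a point $y$, the cut at $y$ is obtained in three steps.

1. Take estimates $\hat I_i$ with $|\hat I_i-I_i(y)|<\tau/2$, and let $S:=\{i:\hat I_i\ge3\tau/2\}$. Then $I_i(y)>\tau$ on $S$, $I_i(y)\le2\tau$ off $S$, and $|S|\le1/\tau$.
2. Take estimates $\hat F_j$ with $|\hat F_j-F_S(y,a^{(j)})|\le\eta/32$. If $\chi$ is injective on $S$, let $T$ be the union of the cells with $\Gamma(\chi(S),j)-\hat F_j\ge\eta/4$. Otherwise let $T:=\emptyset$.
3. Return
$$
v:=\mathbb E\big[(\alpha+\mathbf 1_{[\xi_S\in T]})\,\nabla_y\varphi(y,\theta)\big].
$$

In both regimes of $\varepsilon$, (2) and $\nabla_y\varphi\ge0$ give $0\le v\le2\cdot\mathbf 1$.

**Lemma 4.** If the label fits $y^\star$ and $q+\eta\le F(y)\le F(y^\star)-\eta$, then the cut at $y$ satisfies $\langle v,y^\star-y\rangle\ge\kappa$.

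*Proof.* See Appendix D. ∎

The cut is valid for one of two reasons. If $S\subseteq H(y^\star)$, the table identifies cells on which $y^\star$ is safer than $y$, and Theorem 1 applies there. Otherwise, $y$ is sensitive to a coordinate in which $y^\star$ has a very large margin, and this margin outweighs the nonconvexity. The same vector works in both cases. Hence the head itself never has to be enumerated, which would cost about $d^{\bar H}$ trials.

## IV. Feasibility and Performance Analysis

In this section, $A$ is a sufficiently large constant depending only on $k,\rho$, and

$$
\Psi(\delta):=\exp\big(\exp((2/\delta)^A)\big).
$$

### A. Near-convexity of the feasible set

**Theorem 2.** Under Assumption 1, for all $\varepsilon,\delta\in(0,1)$ there are convex sets $\mathcal Q_1,\dots,\mathcal Q_L$ such that

$$
\mathcal F_{(1-\delta)\varepsilon}\subseteq\bigcup_{\ell=1}^L\mathcal Q_\ell\subseteq\mathcal F_\varepsilon,\qquad L\le\Psi(\delta)\log(d+1). \tag{8}
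$$

If $\varepsilon\le(\delta/2)^A$, one can take $L=1$.

*Proof.* We first count labels. If $\varepsilon\le\varepsilon_0$, there is only one, and $(\delta/2)^A\le\varepsilon_0$ for large $A$.

If $\varepsilon>\varepsilon_0$, then $1/\eta$, $1/\kappa$, $1/\tau$, and $r$ are at most $(2/\delta)^{O(1)}$. Hence $K$ and $\bar H$ are at most $\exp((2/\delta)^{O(1)})$. The number of tables is at most

$$
(32/\eta+1)^{K(\bar H^2+1)^{1/\tau}}\le\exp\big(\exp((2/\delta)^{O(1)})\big).
$$

A uniformly random coloring is injective on a given set of at most $\bar H$ blocks with probability at least $1/2$. There are at most $(d+1)^{\bar H}$ such sets. By a union bound, some family of $\lfloor\bar H\log_2(d+1)\rfloor+1$ colorings contains an injective one for each set. Pair these colorings with all tables. This gives at most $\Psi(\delta)\log(d+1)$ labels, and by Lemma 3 every $y^\star$ is fitted by one of them.

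For each label $\ell$, let $\mathcal Q_\ell$ be the convex hull of those $x^\star\in\mathcal F_{(1-\delta)\varepsilon}$ for which $\ell$ fits $y(x^\star)$. The first inclusion in (8) follows.

For the second, suppose that $x\in\mathcal Q_\ell$ and $\pi(y(x))<q$. Then $F(y(x))<q+\eta$ by (2). By continuity, there is $s>0$ such that $\tilde y:=y(x)+s\mathbf 1$ satisfies $F(\tilde y)=q+2\eta$. Let $v\ge0$ be the cut at $\tilde y$ for the label $\ell$, computed with exact estimates. Every generator $x^\star$ of $\mathcal Q_\ell$ has $F(y(x^\star))\ge q+8\eta$. Lemma 4 therefore gives

$$
\langle v,y(x^\star)-y(x)\rangle\ge\langle v,y(x^\star)-\tilde y\rangle\ge\kappa>0 .
$$

This is impossible, because $y(\cdot)$ is affine and $x$ is a convex combination of generators. ∎

The bound in (8) does not involve $n$, $m$, $\varepsilon$, or the matrices in (1).

### B. Probabilistic feasibility and performance bounds

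We now assume that the distribution is available only through data.

**Assumption 2.** For a given $\beta\in(0,1)$, we have $N\ge A\,(d/(\delta\varepsilon))^{k+3}\log(2/\beta)$ independent samples of $\theta$.

As in [1], this requirement is independent of the numbers of decision variables and constraints.

**Lemma 5.** Under Assumptions 1 and 2, one can compute finitely supported laws on $\{a\in\mathbb R^k:|a|\le R\}$, one for each block, with the following property. With probability at least $1-\beta/2$, the resulting model of $\theta$ is within $\eta$ of the true law in total variation. The time is polynomial in $d$, $1/\eta$, and $\log(1/\beta)$.

*Proof.* See Appendix E. ∎

The model also satisfies Assumption 1. In the rest of this section, $F$, influences, heads, and cuts refer to the model, while $\pi$ refers to the true law. On the event of Lemma 5, we have $|F-\pi|\le2\eta$. Set

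$$
Y:=R\sqrt d+\sqrt{6\log(2m/\eta)} .
$$

Under either law, $\|D\theta\|_\infty\le Y$ with probability at least $1-\eta$.

**Algorithm 1** (given a label and a target cost $\bar c$). Start with no stored inequalities, and repeat the following steps.

1. Solve the convex program below. If it is infeasible, report failure.
$$
\min_{x,y}\ |y|^2\quad\text{s.t.}\quad x\in\mathcal X,\ \ \bar J(x)\le\bar c,\ \ y\le y(x),\ \ \|y\|_\infty\le Y,\ \ \text{all stored inequalities}. \tag{9}
$$
2. For $s=0,1,\dots,\lceil2Ym/\eta\rceil$, estimate $F$ within $\eta$ at $\tilde y:=y+s(\eta/m)\mathbf 1$. Stop at the first estimate that is at least $q+3\eta$. If $s=0$, return $x$.
3. Let $v$ be the cut at $\tilde y$, and compute $\hat v$ with $\|\hat v-v\|_1\le\kappa/(4Y)$. Store the inequality $\langle\hat v,\,\cdot-y\rangle\ge\kappa/2$.

The full scheme draws $\lceil\log_2(4/\beta)\rceil$ random colorings and pairs them with all tables, or uses the single label if $\varepsilon\le\varepsilon_0$. A target *succeeds* if Algorithm 1 returns a point for some label. If the target $\bar c=1$ fails, the scheme returns nothing. Otherwise it bisects $[0,1]$ down to a tolerance $\mu\in(0,1)$ and returns the point $\hat x$ of the lowest successful target.

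We count arithmetic operations, evaluations of elementary functions and of $\Phi$, and draws of uniform or normal variables.

**Theorem 3.** Under Assumptions 1 and 2, the following holds with probability at least $1-\beta$. The scheme returns a point whenever $\mathcal F_{(1-\delta)\varepsilon}\ne\emptyset$, and any returned point satisfies

$$
\hat x\in\mathcal F_\varepsilon,\qquad J^\star_\varepsilon\le\bar J(\hat x)\le J^\star_{(1-\delta)\varepsilon}+\mu. \tag{10}
$$

The number of convex programs (9) and the number of other operations are at most

$$
\Psi(\delta)\cdot\operatorname{poly}\big(d,\,m,\,1/\varepsilon,\,\log(1/\beta),\,\log(1/\mu)\big),
$$

where the degree of the polynomial depends only on $k$.

*Proof.* Assume first that the event of Lemma 5 holds and that all estimates have the stated accuracy.

*Feasibility.* A returned point has $F(y)\ge q+2\eta$. Hence $\pi(y(x))\ge\pi(y)\ge q$.

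*Termination.* Step 2 stops, because its last candidate is at least $Y\mathbf 1$, where $F\ge1-2\eta\ge q+7\eta$.

Let $y^+$ be the next solution of (9). Since $|\hat v|\le3\sqrt m$, the new inequality forces $|y^+-y|\ge\kappa/(6\sqrt m)$. The point $y$ has minimum norm in a convex set that contains $y^+$. Therefore

$$
|y^+|^2\ge|y|^2+|y^+-y|^2\ge|y|^2+\kappa^2/(36m).
$$

As $|y|^2\le mY^2$, each run has at most $36m^2Y^2/\kappa^2+2$ iterations.

*Performance.* The set $\mathcal F_{(1-\delta)\varepsilon}$ is compact. If it is nonempty, let $x^\star$ minimize $\bar J$ over it, and let $y^\star:=\min\{y(x^\star),Y\mathbf 1\}$ entrywise. Then $\pi(y^\star)\ge q+8\eta$. This implies both $y^\star\ge-Y\mathbf 1$ and $F(y^\star)\ge q+6\eta$. By Lemma 3, with probability at least $1-\beta/4$, one of the labels fits $y^\star$.

Consider the run with that label and any target $\bar c\ge\bar J(x^\star)$. If Step 2 stops at $s\ge1$, the preceding candidate had $F<q+4\eta$. By (2),

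$$
q+2\eta\le F(\tilde y)\le q+5\eta\le F(y^\star)-\eta .
$$

Lemma 4, together with $v\ge0$ and $\tilde y\ge y$, gives $\langle v,y^\star-y\rangle\ge\kappa$. Since $\|y^\star-y\|_\infty\le2Y$, it follows that $\langle\hat v,y^\star-y\rangle\ge\kappa/2$.

Thus $(x^\star,y^\star)$ remains feasible for (9) throughout the run, which must therefore return a point. Every target $\bar c\ge\bar J(x^\star)$ succeeds, and bisection yields (10).

*Estimates.* The values $F$, $F_S$, and the entries of $v$ are expectations, under the known model, of variables in $[0,2/\varsigma]$. Also,

$$
I_i(y)=\mathbb E\big\langle\nabla_i\varphi(y,z^2+w),\nabla_i\varphi(y,z^2+w')\big\rangle
$$

for independent standard normal $w,w'$, and this integrand is bounded by $(m/\varsigma)^2$.

Abort any run that exceeds the above bounds on $|S|$, on Step 2, or on the number of iterations. The total number of estimates is then bounded in advance. By Hoeffding's inequality and a union bound, fresh Monte Carlo samples make all of them accurate with probability at least $1-\beta/4$, within the stated number of operations. Here we use the count of tables from Theorem 2, and the fact that $1/\kappa$ is either $36/(\delta\varepsilon)$ or at most $(2/\delta)^{O(1)}$.

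The three failure probabilities sum to $\beta$. ∎

Theorem 3 also gives a computable interval for the optimal value, as sought in [1]. For $\varepsilon<1-\delta$, run the scheme at the risks $\varepsilon$ and $\varepsilon/(1-\delta)$, with outputs $\hat x$ and $\hat x'$, and assign infinite cost to a missing output. With confidence $1-2\beta$,

$$
J^\star_{\varepsilon/(1-\delta)}-\mu\ \le\ \bar J(\hat x')-\mu\ \le\ J^\star_\varepsilon\ \le\ \bar J(\hat x)\ \le\ J^\star_{(1-\delta)\varepsilon}+\mu .
$$

## V. Discussion on the Results and Their Scope

### A. Tractability and its limits

If $\mathcal X$ is a polytope and $\bar J$ is convex piecewise affine, then (9) is a convex quadratic program. Theorem 3 is then a randomized efficient polynomial-time approximation scheme. It is a complexity result: the factor $\Psi(\delta)$ is far too large for literal implementation, and we report no experiments.

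The next result shows that the partition must adapt to the decision, and that the dependence on $d$ in (8) cannot be removed. For a fixed partition of the domain of $\theta$, let $\mathcal F^{\rm PP}_\varepsilon$ be the feasible set of [1] with exact cell probabilities. It consists of the decisions that satisfy the constraints robustly on cells of total probability at least $1-\varepsilon$.

**Proposition 1.** Consider the constraint $\theta\le x$, with $k=1$ and $\mathcal X$ a sufficiently large box.

1. If $\theta$ is standard normal, every fixed partition with $\mathcal F_{(1-\delta)\varepsilon}\subseteq\mathcal F^{\rm PP}_\varepsilon$ has at least $\exp((1-\delta)\varepsilon(1-\varepsilon)d/2)$ cells.
2. There are $\varepsilon$, $\delta$, and a common block law satisfying Assumption 1 for which the least possible $L$ in (8) tends to infinity with $d$.

*Proof.* See Appendix F. ∎

The structural hypotheses are also needed.

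**Proposition 2.** For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that it is NP-hard to distinguish $\mathcal F_{(1-\delta)\varepsilon}\ne\emptyset$ from $\mathcal F_\varepsilon=\emptyset$, with $\mathcal X$ a polytope, in each of these settings:

1. The entries of $\theta$ are independent and bounded, with no Gaussian term.
2. We have $\theta=\xi+w$, with $w$ standard normal and independent of $\xi$, but the entries of $\xi$ are dependent $\{0,1\}$ variables.
3. The vector $\theta$ is standard normal, but the constraints may contain products $x_i\theta_i$.

*Proof.* See Appendix G. ∎

### B. Convex and logical constraints

Because (8) is uniform in $m$, it extends to the jointly convex constraints of Prékopa's theorem. It also extends to the logical constraints of [1] when the modes are mutually exclusive.

**Corollary 1.** Let Assumption 1 hold, and replace the event in (1) by $(x,\theta)\in\bigcup_{h=1}^Z\mathcal K_h$, with each $\mathcal K_h$ closed and convex. Suppose that, for every $x\in\mathcal X$, the $Z$ events are pairwise disjoint up to null sets. If $Z=1$, Theorem 2 holds unchanged. In general, the inclusions in (8) hold with $L\le C'\log^Z(d+1)$, where $C'$ depends only on $\delta,\varepsilon,Z,k,\rho$.

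*Proof.* See Appendix H. ∎

### C. Application: stochastic MPC

Consider a linear system with additive disturbances $\theta_1,\dots,\theta_d$ over a horizon $d$, and a joint chance constraint that keeps all predicted states in a polytope. Eliminating the states gives (1), where $x$ is the input sequence. The same holds if the inputs are offsets to a fixed linear feedback.

Theorem 3 therefore solves this problem to any fixed relative accuracy in risk, with polynomially many convex programs in the horizon and the number of constraints. It requires neither stability nor a bound on the state dimension. If the expected cost is replaced by a convex surrogate with uniform error $e$, the upper bound in (10) increases by $2e$.

For general piecewise affine dynamics, the number $Z$ of mode sequences is exponential in the horizon. Corollary 1 then gives no polynomial bound, and we do not claim one.

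## VI. Conclusions

For independent disturbances with a Gaussian component, the failure of log-concavity at any decision is confined, up to a small error, to a bounded number of influential disturbances. Partitioning only those gives an approximate Prékopa theorem and an efficient approximation scheme for joint chance constraints. Open questions include the true growth of the number of convex pieces, a practical dependence on $\delta$, and the extension to weakly dependent disturbances.

## Appendix

### A. Proof of Lemma 1

*Part 1.* Fix $z$, and let $\nu$ have density $g(z+w)/f(z)$ relative to the standard normal law. Its mean is $s:=\nabla\log f(z)$. Jensen's inequality and $g\le1$ give

$$
e^{|s|^2}\le\mathbb E_\nu e^{\langle s,w\rangle}\le e^{|s|^2/2}/f(z).
$$

Hence $|s|^2\le2\log(1/f(z))$. The same argument applies to $1-g$.

*Part 2.* By [17, Corollary 1], a law supported in a ball of radius $R$, convolved with $\mathcal N(0,tI)$, satisfies the logarithmic Sobolev inequality with constant $6(4R^2+t)e^{4R^2/t}$. This inequality tensorizes [18, Ch. 5]. For $t\in[1,2]$, the law of $z^t$ therefore satisfies

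$$
\operatorname{Ent}(\psi^2)\le2\Lambda\,\mathbb E|\nabla\psi|^2, \tag{11}
$$

where $\operatorname{Ent}(V):=\mathbb E[V\log V]-\mathbb EV\log\mathbb EV$. Consequently [18, Ch. 5], a $1$-Lipschitz $\psi$ has variance at most $\Lambda$. It also deviates from its mean by at least $s$, in a given direction, with probability at most $e^{-s^2/(2\Lambda)}$.

By Part 1, $\psi:=\sqrt{2\log(1/f)}$ is $1$-Lipschitz. Let $s_0:=\sqrt{2\log(4/\eta)}\ge1$. Since $\mathbb Ef\ge\eta/2$ and $f\le1$,

$$
\mathbb P(\psi\le s_0)=\mathbb P(f\ge\eta/4)\ge\eta/4=e^{-s_0^2/2}.
$$

The lower-tail bound gives $\mathbb E\psi\le(1+\sqrt\Lambda)s_0$. The upper-tail bound then gives $\mathbb P(\psi>(1+2\sqrt\Lambda)s_0)\le\eta/4$, which is the first claim. The second follows from $\mathbb E\psi^2\le(1+\sqrt\Lambda)^2s_0^2+\Lambda\le2M$.

*Part 3.* We follow [19]. By adding a constant and letting it tend to zero, we may assume that $\psi$ is bounded away from zero. For $t\in[1,2]$, put

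$$
\psi_t:=P_{2-t}\psi,\qquad s=s(t):=1+e^{(2-t)/\Lambda},\qquad V(t):=\mathbb E[\psi_t(z^t)^s].
$$

For $t<2$, Itô's formula gives

$$
sV\,\frac{d}{dt}\frac{\log V}{s}=\frac{\dot s}{s}\operatorname{Ent}(\psi_t^s)+\frac{s(s-1)}2\,\mathbb E\big[\psi_t^{s-2}|\nabla\psi_t|^2\big].
$$

Since $\dot s=-(s-1)/\Lambda$, inequality (11) applied to $\psi_t^{s/2}$ shows that the right side is nonnegative. Hence $V(1)^{1/p}\le V(2)^{1/2}$. ∎

### B. Proof of Lemma 2

Write $f=f_1(y,z^1)$, $s=|\nabla\log f_1(y,z^1)|$, and $g=\max_{i\notin S}|\nabla_if_1(y,z^1)|$. We have $g\le fs$, and $f\le e^{-s^2/2}$ by Lemma 1. Thus

$$
e_S(y)\le gs^2\le g^{1/2}e^{-s^2/4}s^{5/2}\le3g^{1/2}.
$$

Since $|\nabla_if_1|\le P_1|\nabla_if_2|$, Part 3 of Lemma 1 gives

$$
\mathbb E\,g^p\le\sum_{i\notin S}I_i(y)^{p/2}\le(2\tau)^{p/2-1}.
$$

Therefore $\mathbb E\,g^{1/2}\le(\mathbb E\,g^p)^{1/(2p)}\le(2\tau)^c$, which proves the first claim.

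For the second, note that $e_\emptyset(y)\le fs^3$. If $f\ge1/2$, Part 1 of Lemma 1 applied to $1-f$ gives

$$
fs^3\le4(1-f)^3\Big(2\log\frac1{1-f}\Big)^{3/2}\le14(1-f)^{5/2}.
$$

If $f<1/2$, then $fs^3\le s^3e^{-s^2/2}\le2\le14(1-f)^{5/2}$. Now use $p<5/2$ and apply Part 3 of Lemma 1 to $1-f_2$:

$$
\mathbb E\,e_\emptyset(y)\le14\,\mathbb E(1-f)^p\le14(1-F(y))^{p/2}\le14(1-F(y))^{1+c}.\qquad∎
$$

### C. Proof of Lemma 3

For each $i\in H(y^\star)$, fix a vector $\mathbf e$ as in the definition of the head. Let $\mathcal L_i$ be the density of $z^2+r\mathbf e$ relative to the law of $z^2$. It depends only on block $i$. The variables $\mathcal L_i(z^2)-1$ are therefore independent and centered, hence orthogonal.

Both laws are mixtures, with the same weights, of Gaussians of covariance $2I$ whose means differ by $r\mathbf e$. Joint convexity of the $\chi^2$ divergence gives $\mathbb E(\mathcal L_i-1)^2\le e^{r^2/2}$.

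By definition of the head, $|\mathbb E[f_2(y^\star,z^2)(\mathcal L_i-1)]|>\eta/2$. Bessel's inequality yields

$$
|H(y^\star)|\,\frac{\eta^2}{4}\,e^{-r^2/2}\le\mathbb E f_2(y^\star,z^2)^2\le1.\qquad∎
$$

### D. Proof of Lemma 4

We use the fact that $\log(b/a)\ge b-a$ for $0<a\le b\le1$.

If $\varepsilon\le\varepsilon_0$, then $F(y)\ge1-\varepsilon\ge1/2$. Theorem 1 with $S=\emptyset$ and Lemma 2 give

$$
\langle\nabla F(y),y^\star-y\rangle\ge\eta/2-14c_0\varepsilon^{1+c}\ge\eta/4=\kappa .
$$

Now let $\varepsilon>\varepsilon_0$. Multiply the tangent inequality of the concave function $\log f_2$ at $(y,z)$ by $f_2(y,z)$. Since $0<f_2<1$, we obtain, for all $z,z'$,

$$
\langle\nabla_yf_2(y,z),y^\star-y\rangle\ge\log f_2(y^\star,z')-\langle\nabla f_2(y,z),z'-z\rangle. \tag{12}
$$

Write $v=\alpha\nabla F(y)+v_T$. By the tower property,

$$
v_T=\mathbb E[\mathbf 1_{[\xi_S\in T]}\nabla_yf_2(y,z^2)]=\mathbb E[\mathbf 1_{[\xi_S\in T]}\nabla_yF_S(y,\xi_S)].
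$$

Taking $z'=z=z^2$ in (12) and using Part 2 of Lemma 1 gives

$$
\langle\nabla F(y),y^\star-y\rangle\ge-M,\qquad\langle v_T,y^\star-y\rangle\ge-M. \tag{13}
$$

*Case 1: there is $i\in S\setminus H(y^\star)$.* We have $I_i(y)>\tau$ and $|\nabla_if_2|\le1$. Hence some coordinate vector $\mathbf e$ of block $i$ satisfies $\mathbb E|\partial_{\mathbf e}f_2(y,z^2)|\ge\tau/k$. In (12), choose $z'=z\pm r\mathbf e$, with the sign opposite to that of $\partial_{\mathbf e}f_2(y,z)$. Since $\log f_2\le0$,

$$
\langle\nabla F(y),y^\star-y\rangle\ge\frac{r\tau}k+\sum_\pm\mathbb E\log f_2(y^\star,z^2\pm r\mathbf e).
$$

As $i\notin H(y^\star)$, both translates have mean at least $F(y^\star)-\eta/2\ge\eta/2$. By Lemma 1, the right side is at least $5M/\alpha-2M$. Together with (13), this gives

$$
\langle v,y^\star-y\rangle\ge5M-2\alpha M-M\ge\kappa .
$$

*Case 2: $S\subseteq H(y^\star)$.* Then $\chi$ is injective on $S$. Let $\gamma(a):=F_S(y^\star,a)-F_S(y,a)$. For $a\in\mathcal D^{(j)}$, the table error, the estimation error, and two Lipschitz errors add up to

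$$
\big|\gamma(a)-(\Gamma(\chi(S),j)-\hat F_j)\big|\le\eta/8 .
$$

On the domain of $\xi_S$ we therefore have

$$
\{\gamma\ge\eta/2\}\subseteq T\subseteq\{\gamma\ge\eta/8\}.
$$

Since $\mathbb E\gamma(\xi_S)\ge\eta$ and $\gamma\le1$, it follows that $\mathbb P(\xi_S\in T)\ge\eta/2$. Part 2 of Lemma 1 then gives

$$
\mathbb E[\mathbf 1_{[\xi_S\in T]}F_S(y,\xi_S)]=\mathbb E[\mathbf 1_{[\xi_S\in T]}f_1(y,z^1)]\ge e^{-M}\eta/4 .
$$

Integrate (3), with $y'=y^\star$, over $\{\xi_S\in T\}$. The logarithm is at least $\eta/8$ there. By Lemma 2,

$$
\langle v_T,y^\star-y\rangle\ge e^{-M}\eta^2/32-3c_0(2\tau)^c=3\kappa-\kappa .
$$

Finally, (13) gives $\langle v,y^\star-y\rangle\ge2\kappa-\alpha M=\kappa$. ∎

### E. Proof of Lemma 5

Let $\omega:=\eta/((k+4)d)$ and $s:=R+\sqrt{6\log(2k/\omega)}$. Partition $[-s,s]^k$ into cubes of side at most $\omega$, and add its complement as one more cell. This gives $K_0=\lceil2s/\omega\rceil^k+1$ cells.

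Every block density $g$ allowed by Assumption 1 gives mass at most $\omega$ to the outer cell and satisfies $\int|\partial_lg|\le1$ for each coordinate $l$. Replacing $g$ by its average on each cube therefore changes it by at most $k\omega$ in $L^1$.

We use the Bretagnolle–Huber–Carol inequality, as in [1, Lemma 1]. For one block, the empirical and true cell probabilities are within $2\omega$ in $\ell_1$, except with probability $2^{K_0}e^{-2N\omega^2}$. Under Assumption 2 this is at most $\beta/(2d)$.

Take an $\omega$-net of the ball of radius $R$, contained in that ball and of size $O(\omega^{-k})$. By linear programming, choose the law on the net whose Gaussian convolution has cell probabilities closest in $\ell_1$ to the empirical ones. The Gaussian cell probabilities are computed from $\Phi$.

Rounding the true $\xi_i$ to the net changes the density of $\theta_i$ by at most $\omega$ in $L^1$. The optimal value of the linear program is thus at most $3\omega$, and the fitted cell probabilities are within $5\omega$ of the true ones. The two densities are then within $(2k+7)\omega$ in $L^1$, hence within $\eta/d$ in total variation. Summing over the $d$ independent blocks proves the claim. ∎

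### F. Proof of Proposition 1

*Part 1.* Let $\varepsilon':=(1-\delta)\varepsilon/2$, and choose $u$ with $\mathbb P(\theta_1>u)=\varepsilon'$. For each $i$, a decision with $x_i=u$ and sufficiently large other entries lies in $\mathcal F_{(1-\delta)\varepsilon}$. The cells contained in $\{\theta_i\le u\}$ must therefore have total probability at least $1-\varepsilon$.

Let cell $j$ have probability $p_j$ and lie in $n_j$ of these $d$ half-spaces. Then $\sum_jp_jn_j\ge(1-\varepsilon)d$, and $p_j\le e^{-\varepsilon'n_j}$ by independence. The logarithm of the number of cells is at least

$$
\sum_jp_j\log(1/p_j)\ge\varepsilon'(1-\varepsilon)d .
$$

*Part 2.* Let $\xi_i$ be uniform on $\{-R,R\}$, and put $g(s):=\log\mathbb P(\theta_1\le s)$. Take $a=-R/2$ and $b=3R/2$. As $R\to\infty$, both $g(a)$ and $g((a+b)/2)$ tend to $-\log2$, while $g(b)\to0$. Fix $R$ so that

$$
8\gamma:=\tfrac12(g(a)+g(b))-g\big(\tfrac{a+b}2\big)>0 .
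$$

Choose $V>b$ with $g(V)\ge-\gamma$. Let $s_1,\dots,s_\ell$ descend in small steps from $V$ to $b$, jump to $a$, and ascend in small steps back to $V$. Since $g$ is smooth, sufficiently small steps contribute at most $\gamma$ in total to the midpoint errors. With $\Sigma:=\sum_tg(s_t)$, we get

$$
\sum_{t<\ell}g\Big(\frac{s_t+s_{t+1}}2\Big)\le\Sigma-g(V)-7\gamma\le\Sigma-6\gamma. \tag{14}
$$

Define $\varepsilon,\delta$ by $1-\varepsilon=e^{\Sigma-2\gamma}$ and $1-(1-\delta)\varepsilon=e^{\Sigma-\gamma}$. To each tuple $i_1<\dots<i_\ell$, associate a decision with $x_{i_t}=s_t$ whose other entries are so large that it lies in $\mathcal F_{(1-\delta)\varepsilon}$. Color the tuple by a set in (8) that contains this decision.

For fixed $L$ and large $d$, Ramsey's theorem gives $i_1<\dots<i_{\ell+1}$ whose first $\ell$ and last $\ell$ indices have the same color. The midpoint of the two decisions then lies in $\mathcal F_\varepsilon$. By (14), its probability of constraint satisfaction is at most $e^{\Sigma-6\gamma}<1-\varepsilon$, a contradiction. ∎

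### G. Proof of Proposition 2

There are constants $0<a<b<1$ for which it is NP-hard to distinguish $d$-vertex graphs with minimum vertex cover size $\mathrm{vc}\le ad$ from those with $\mathrm{vc}\ge bd$ [20]. Fix a rational $t$ with $e^{-tb}<1-\varepsilon<e^{-ta}$, and then $\delta>0$ with $1-(1-\delta)\varepsilon<e^{-ta}$. Given a graph, let

$$
\mathcal X:=\{x\in[0,1]^d:\ x_i+x_j\le1\text{ for every edge }ij\}.
$$

For every $x\in\mathcal X$, the set $\{i:x_i\le1/2\}$ is a vertex cover. Conversely, the indicator of the complement of any cover lies in $\mathcal X$.

Let $B_1,\dots,B_d$ be independent Bernoulli variables with mean $t/d$. In the three settings, impose the following constraints for all $i$.

1. Take $\theta_i=B_i$ and require $\theta_i\le x_i$.
2. Take $\theta_{il}=B_i+w_{il}$ for $l\in[d]$, and require $\frac1d\sum_l\theta_{il}\le x_i+\frac14$. With probability $1-o(1)$, all $d$ noise averages are below $1/4$ in absolute value.
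3. Require $(1-x_i)(\theta_i-u)\le0$, where $u$ is rational and $\mathbb P(\theta_i>u)=(t+o(1))/d$. In this setting, redefine $B_i:=\mathbf 1_{[\theta_i>u]}$.

In each setting, the following holds outside one event of probability $o(1)$. Constraint $i$ is satisfied if $B_i=0$ or $x_i=1$, and it is violated if $B_i=1$ and $x_i\le1/2$. The largest probability of constraint satisfaction over $\mathcal X$ is therefore $e^{-t\,\mathrm{vc}/d}+o(1)$. For large $d$, this exceeds $1-(1-\delta)\varepsilon$ when $\mathrm{vc}\le ad$, and it is below $1-\varepsilon$ when $\mathrm{vc}\ge bd$. ∎

### H. Proof of Corollary 1

Let $Z=1$, and write $\mathcal K_1$ as a decreasing intersection of polyhedra $\mathcal K^\nu$. Theorem 2 applies to each $\mathcal K^\nu$ with the same $L$. It gives maps $\ell_\nu:\mathcal F_{(1-\delta)\varepsilon}\to[L]$ such that convex combinations of points with equal values have risk at most $\varepsilon$ for $\mathcal K^\nu$.

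Let $\ell$ be a cluster point of these maps in the compact product topology. On any finite set of decisions, $\ell$ agrees with $\ell_\nu$ for infinitely many $\nu$. By continuity of probability from above, the convex hull of each level set of $\ell$ lies in $\mathcal F_\varepsilon$. These hulls are the required sets.

For general $Z$, put $\omega:=\delta\varepsilon/(2Z)$ and $\pi_h(x):=\mathbb P((x,\theta)\in\mathcal K_h)$. Classify each $x\in\mathcal F_{(1-\delta)\varepsilon}$ by the numbers $q_h$, where $q_h$ is the largest multiple of $\omega$ that is below $1$ and at most $\pi_h(x)$. Then $q_h\ge\pi_h(x)-\omega$.

Whenever $q_h\ge2\omega$, apply the case $Z=1$ between the probability levels $q_h$ and $q_h-\omega$. The corresponding accuracy parameter is at least $\omega$. Otherwise use the single set $\mathcal X$.

Intersect one of the resulting convex sets for each $h$. On any such intersection,

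$$
\sum_h\pi_h\ge\sum_h(q_h-\omega)\ge1-(1-\delta)\varepsilon-2Z\omega=1-\varepsilon .
$$

These intersections cover $\mathcal F_{(1-\delta)\varepsilon}$, and there are at most $\big((1/\omega+1)\Psi(\omega)\log(d+1)\big)^Z$ of them. ∎
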